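# The Capacity of a Dense Connection in DAG Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a directed acyclic graph model with hidden variables, two non-adjacent variables can be equal while every other observed variable is independent noise. Evans (2021) showed that this happens exactly when the pair is 'densely connected'. We ask how much entropy the pair can share in this way, given the cardinalities of the other variables, and call the answer the capacity of the connection. We bound it above by a minimum cut, using new inequality constraints, and we characterize what linear structural equations can achieve. The bounds agree for two natural classes of graph. Our main result is that dense connections are universal: for any integer polymatroid we construct a graph whose capacity reaches a given value if and only if the polymatroid is a limit of Shannon entropies. It is therefore undecidable whether the minimum cut is attained. We also show that the minimum cut can exceed the capacity, and that all linear constructions can fall short of it, by a power of the number of vertices.

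## 1 Introduction

A directed acyclic graph (DAG) model says that each variable is generated from its parents and its own noise. If some variables are hidden, then two observed variables can be strongly dependent although no edge or hidden parent joins them, and nothing else in the data reveals how.

**Example 1.1.** Take the directed edges $w\to a\to b\to v$ and $d\to v$. Add hidden variables $H_1,H_2,H_3$ with children $\{a,v\}$, $\{b,d\}$ and $\{d,v\}$ respectively. Let these and $X_w$ be independent fair bits, and set

$$X_a=X_w\oplus H_1,\quad X_b=X_a\oplus H_2,\quad X_d=H_2\oplus H_3,\quad X_v=X_b\oplus X_d\oplus H_1\oplus H_3 .$$

Then $X_v=X_w$, while $X_w,X_a,X_b,X_d$ are mutually independent.

Now keep $X_d$ binary, but allow the other variables as many states as we like. The only directed path from $w$ to $v$ avoids $d$, so one might hope that $v$ and $w$ can share more than one bit with the same independences. By Theorem 4.1 they cannot.

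This paper studies the general form of that question: how much of the dependence between two variables can a graph explain without an edge between them, and without any trace in the remaining variables?

### 1.1 Previous Work and Contribution

The equality constraints of a discrete hidden variable model are those of the nested Markov model (Tian and Pearl, 2002; Evans, 2018; Richardson et al., 2023). That model is unchanged if we join every *densely connected* pair by an edge (Shpitser et al., 2018). Evans (2021) proved that these are exactly the pairs that can behave as in Example 1.1, and suggested treating them as adjacent during model search. His construction sends the whole shared value through each vertex that it uses, so all those vertices need at least as many states as the pair.

In the other direction, Evans (2012) and Finkelstein et al. (2021) limit the dependence between two variables when deleting some vertices d-separates them. Those results do not apply to $d$ in Example 1.1, since after its deletion no set of observed variables d-separates $v$ and $w$. For fixed state spaces, Sachs et al. (2026) derive all the constraints for a class of graphs with one hidden variable in each district.

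We define a capacity $C$ and place it in a chain

$$\pi\ \le\ C_{\rm lin}\ \le\ C\ \le\ \kappa. \tag{1}$$

Here $\pi$ is the rate obtained by running copies of Evans's construction side by side, $C_{\rm lin}$ is the best rate for linear structural equations over finite fields, and $\kappa$ is a minimum cut. Our results are as follows.

- The bound $C\le\kappa$ comes from entropy inequalities that hold for every distribution in the model (Theorem 4.1).
- The linear constructions are described exactly by a version of dense connection in which sets are replaced by subspaces (Theorem 5.2). For two classes of graph, all four terms of (1) are equal (Corollary 5.3).
- Determining $C$ is at least as hard as determining the closure of the set of all entropy functions (Theorem 6.6). Hence no algorithm decides whether $C=\kappa$, although $C>0$ can be checked in polynomial time.
- Each inequality in (1) can be loose by a power of the number of vertices (Theorem 7.3).

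The problem resembles secret key agreement from pairwise keys (Nitinawarat and Narayan, 2010; Ando et al., 2026). Here, however, each vertex speaks once, only its children hear it, and the messages must be mutually independent. The closest precedent for our reduction is that of Huang et al. (2018), who embed multiple-unicast network coding in a single-unicast problem with a wiretapper. Our network for entropy functions adapts that of Chan and Grant (2008), together with a device of Dougherty and Zeger (2006). Undecidability then follows from a theorem of Yashfe (2025).

Sections 2 and 3 contain definitions, and Sections 4 and 5 establish (1). The main results are in Section 6, and the separations in Section 7. We finish with examples and a discussion.

## 2 Preliminaries

An *acyclic directed mixed graph* (ADMG) $\mathcal G$ has vertices $V$, directed edges ($\to$) that form no directed cycle, and bidirected edges ($\leftrightarrow$). We write $\operatorname{pa}$ and $\operatorname{ch}$ for parents and children, and apply them to sets by taking unions. Vertices joined by a bidirected edge are *siblings*. A *bow* from $a$ to $b$ is the pair of edges $a\to b$ and $a\leftrightarrow b$.

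The *districts* of a set $S\subseteq V$ are its connected components under the bidirected edges with both ends in $S$. A set with one district is *bidirected-connected*.

### 2.1 Entropy Functions

We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information, with logarithms to base 2. Finite-valued variables $Y_1,\dots,Y_\ell$ have the *entropy function* $A\mapsto\mathsf H(Y_A)$ on subsets of $[\ell]=\{1,\dots,\ell\}$. A limit of entropy functions is *almost entropic*. Such a function is a *polymatroid*: it vanishes on the empty set, and is monotone and submodular. For a polymatroid $g$ we put $g(A\mid B)=g(A\cup B)-g(B)$, and say that $B$ *determines* $A$ if this is zero.

We use three known facts.

**(E1)** The almost entropic functions form a closed convex cone (Zhang and Yeung, 1997).

**(E2)** If $h(A)$ is the dimension of the sum of the subspaces indexed by $A$, then $h$ satisfies Ingleton's inequality

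$$h(12)+h(13)+h(14)+h(23)+h(24)\ge h(1)+h(2)+h(34)+h(123)+h(124).$$

Some entropy functions violate it (see Hammer et al., 2000).

**(E3)** No algorithm decides, given $\ell$ and an integer-valued function on the subsets of $[\ell]$, whether that function is almost entropic (Yashfe, 2025).

## 3 Markov Models

A *model* for $\mathcal G$ has a hidden variable $H_e$ for each bidirected edge $e$ and a noise variable $E_u$ for each vertex $u$. These are mutually independent, and

$$X_u=f_u\big(X_{\operatorname{pa}(u)},\,(H_e)_{e\ni u},\,E_u\big),\qquad u\in V,$$

for measurable functions $f_u$. The hidden and noise variables may take values in any standard Borel spaces, while each $X_u$ has a finite state space $\mathcal X_u$. The resulting distributions of $X_V$ make up the *marginal model*.

### 3.1 Dense Connections and Capacity

Fix non-adjacent vertices $v$ and $w$, labelled so that $w$ is not a descendant of $v$, and let $U=V\setminus\{v,w\}$.

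**Definition 3.1.** A *link* is a set $L\subseteq V$ such that

1. $v\in L$ and $w\in L\cup\operatorname{pa}(L)$;
2. every vertex of $L\cap U$ has a child in $L$;
3. $L$ is bidirected-connected.

A *cut* is a subset of $U$ that meets every link.

A link exists if and only if $v$ and $w$ are densely connected. To see this, use the closure notation of Evans (2021). If $w\in\operatorname{pa}(\langle v\rangle)$ then $\langle v\rangle$ is a link, and if $\langle\{v,w\}\rangle$ is bidirected-connected then it is a link. Conversely, a link without $w$ lies in $\langle v\rangle$, and a link with $w$ connects the pair inside $\langle\{v,w\}\rangle$. Our labelling excludes the remaining case, $v\in\operatorname{pa}(\langle w\rangle)$.

**Definition 3.2.** A model is *covert* if $X_v=X_w$ almost surely and the variables $(X_u:u\ne v)$ are mutually independent. Given weights $c_u>0$ for $u\in U$, a model has *scale* $\lambda>0$ if $\log|\mathcal X_u|\le\lambda c_u$ for all $u\in U$. The *capacity* and the *minimum cut* are

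$$C(\mathcal G,c)=\sup\frac{\mathsf H(X_w)}{\lambda},\qquad \kappa(\mathcal G,c)=\min_{D\text{ a cut}}\ \sum_{u\in D}c_u ,$$

where the supremum is over all $\lambda$ and all covert models of scale $\lambda$.

Running independent copies of a covert model gives another covert model, so the supremum is also the limit of the best ratio as $\lambda\to\infty$. Thus, if each $X_u$ has $q^{c_u}$ states and $q$ is large, the pair can share about $C\log q$ bits.

## 4 Inequality Constraints

The next result applies to every distribution in the marginal model, whether or not it is covert.

**Theorem 4.1.** *Let $D\subseteq U$. The inequality*

$$\mathsf I(X_v;X_w\mid X_U)\ \le\ \sum_{u\in D}\mathsf H(X_u)+\sum_{u\in U\setminus D}\mathsf I(X_u;X_{V\setminus\{u\}}) \tag{2}$$

*holds throughout the marginal model if and only if $D$ is a cut. Consequently $C\le\kappa$.*

*Proof.* Suppose that $D$ is a cut, and take a model with observed mass function $p$. Let $p_u(x_u\mid x_{\operatorname{pa}(u)},H)$ be the conditional mass function obtained by averaging over $E_u$. Following Tian and Pearl (2002), put

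$$Q_S(x)=\mathbb E\prod_{u\in S}p_u(x_u\mid x_{\operatorname{pa}(u)},H),\qquad S\subseteq V .$$

This depends only on $x_{S\cup\operatorname{pa}(S)}$. It factorizes over the districts of $S$, because they involve disjoint sets of hidden variables. Each $p_u$ is at most one, so $Q_S\ge Q_V=p$.

Suppose that $r\in S$ has no child in its district $\Delta$ of $S$. Then $Q_{\Delta\setminus\{r\}}$ does not depend on $x_r$, and it equals $\sum_{x_r}Q_\Delta$. On the support of $p$, the ratio $Q_S/Q_{S\setminus\{r\}}=Q_\Delta/Q_{\Delta\setminus\{r\}}$ therefore agrees with a conditional mass function for $x_r$ given the other coordinates. Gibbs' inequality gives

$$\mathbb E\log Q_{S\setminus\{r\}}(X)\ \ge\ \mathbb E\log Q_S(X)+\mathsf H(X_r\mid X_{V\setminus\{r\}}). \tag{3}$$

Start from $V\setminus D$ and remove such vertices $r\in U$ for as long as possible. Call the final set $S$, and define

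$$\tilde p(x)=Q_S(x)\prod_{u\notin S}p(x_u).$$

This is the distribution obtained when each variable outside $S$ is replaced by an independent draw from its margin. From (3) and $Q_{V\setminus D}\ge p$ we obtain

$$\begin{aligned}\mathrm{KL}(p\,\|\,\tilde p)&=-\mathsf H(X_V)-\mathbb E\log Q_S(X)+\sum_{u\notin S}\mathsf H(X_u)\\ &\le\sum_{u\in D}\mathsf H(X_u)+\sum_{r\notin S\cup D}\mathsf I(X_r;X_{V\setminus\{r\}}).\end{aligned}$$

The district $\Delta$ of $S$ containing $v$ satisfies conditions 2 and 3 of Definition 3.1. It avoids $D$, so it is not a link, and hence $w\notin\Delta\cup\operatorname{pa}(\Delta)$. In any other district $\Delta'$, only $w$ can lack a child in $\Delta'$. So $\Delta'$ consists of ancestors of $w$, and $v\notin\Delta'\cup\operatorname{pa}(\Delta')$.

No factor of $\tilde p$ therefore involves both $x_v$ and $x_w$, and $X_v$ and $X_w$ are independent given $X_U$ under $\tilde p$. Any distribution with this independence has divergence at least $\mathsf I(X_v;X_w\mid X_U)$ from $p$. This proves (2).

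For a covert model, (2) reads $\mathsf H(X_w)\le\sum_{u\in D}\mathsf H(X_u)$, which gives $C\le\kappa$.

Finally, if $D$ is not a cut then some link avoids it. The construction of Evans (2021), which is the case of rank one in Theorem 5.2 below, gives a covert model with $X_D$ constant and $\mathsf H(X_w)=1$. This violates (2). ∎

In Example 1.1 the only link is $\{a,b,d,v\}$, so $\{d\}$ is a cut.

## 5 Linear Constructions

A model is *linear* over a finite field $\mathbb F$ if its hidden and noise variables are uniform on finite-dimensional vector spaces over $\mathbb F$, and each $f_u$ is linear. We define $C_{\rm lin}$ as we did $C$, but using only linear models, over any finite field.

Orient each bidirected edge arbitrarily. Given a vector $z_e$ on each such edge, let $(\partial z)_u$ be the sum over the edges entering $u$ minus the sum over those leaving it. Note that $\sum_{u\in V}(\partial z)_u=0$.

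**Definition 5.1.** A *linear link* of rank $r$ is a family of subspaces $W_u\subseteq\mathbb F^r$, $u\in V$, such that

- **(L1)** $W_v=\mathbb F^r=W_w+\sum_{a\in\operatorname{ch}(w)}W_a$;
- **(L2)** $W_u\subseteq\sum_{a\in\operatorname{ch}(u)}W_a$ for every $u\in U$;
- **(L3)** $\partial$ maps $\bigoplus_{a\leftrightarrow b}(W_a\cap W_b)$ onto $\bigoplus_{u\ne v}W_u$.

Condition (L3) holds, for instance, if each $W_u$ is spanned by vectors that lie in all the subspaces along some bidirected path from $u$ to $v$. For $r=1$, the three conditions say exactly that $\{u:W_u\neq0\}$ is a link.

**Theorem 5.2.** *Let $d_u$, $u\in U$, be non-negative integers. There is a covert linear model over $\mathbb F$ with $\mathsf H(X_w)=r\log|\mathbb F|$ and all $\dim\mathcal X_u\le d_u$ if and only if there is a linear link of rank $r$ with all $\dim W_u\le d_u$.*

*Proof.* Take a linear link. By (L1) we can write $\mathbb F^r=W_w\oplus W'$ with $W'\subseteq\sum_{a\in\operatorname{ch}(w)}W_a$. Let $P$ be the projection onto $W'$ along $W_w$. For each edge $u\to a$ choose a linear map $\Lambda_{au}$ into $W_a$, in such a way that

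$$\sum_a\Lambda_{au}=\mathrm{id}\text{ on }W_u\quad(u\in U),\qquad \sum_a\Lambda_{aw}=P\text{ on }\mathbb F^r,\qquad \Lambda_{av}=0 .$$

The first requirement can be met because of (L2). Let the hidden variable on $a\leftrightarrow b$ be uniform on $W_a\cap W_b$, and let $E_w$ be uniform on $W'$. Put

$$Y_a=(\partial H)_a+\sum_{u\in\operatorname{pa}(a)}\Lambda_{au}X_u\in W_a,$$

and set $X_a=Y_a$ for $a\ne w$, and $X_w=E_w-Y_w$.

Summing over $a$ gives $\sum_{a\in V}Y_a=\sum_{u\in U}Y_u+E_w$. So $Y_v+Y_w=E_w$, which means that $X_v=X_w$. By (L3), $E_w$ and the $(\partial H)_a$ with $a\ne v$ are independent and uniform. A triangular bijection maps them to $(X_a)_{a\ne v}$, which is therefore uniform on $\mathbb F^r\times\prod_{u\in U}W_u$. The model is covert.

Conversely, take a covert linear model. After composing each $f_a$ with a projection, we may assume that $\mathcal X_a$ is the support of $X_a$, and that $\mathcal X_v=\mathcal X_w=\mathbb F^r$. Write

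$$X_a=\sum_{u\in\operatorname{pa}(a)}\Lambda_{au}X_u+\varepsilon_a,$$

where $\varepsilon_a$ is linear in $E_a$ and the hidden variables at $a$. This defines a linear bijection between $x$ and $\varepsilon$, so there are linear maps $T_a$ with $x_v-x_w=\sum_aT_a\varepsilon_a$ for all $x$. Comparing coefficients shows that

$$T_u-\sum_{a\in\operatorname{ch}(u)}T_a\Lambda_{au}$$

equals $\mathrm{id}$ for $u=v$, equals $-\mathrm{id}$ for $u=w$, and is zero otherwise. In particular $T_a=0$ at the proper descendants of $v$, and $T_v=\mathrm{id}$. The images $W_a$ of the $T_a$ thus satisfy (L1) and (L2), and $\dim W_u\le d_u$.

By covertness, $\varepsilon$ has support $\{\sum_aT_a\varepsilon_a=0\}$. Since $T_v=\mathrm{id}$, the vector $(T_a\varepsilon_a)_{a\ne v}$ takes every value in $\bigoplus_{a\ne v}W_a$. Since the sum vanishes identically, $E_a$ contributes nothing to $T_a\varepsilon_a$, and the hidden variable on $a\leftrightarrow b$ contributes opposite vectors to $T_a\varepsilon_a$ and $T_b\varepsilon_b$. These vectors lie in $W_a\cap W_b$, which proves (L3). ∎

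It follows that $C_{\rm lin}$ is the supremum of $r/\lambda$ over linear links with $\dim W_u\le\lambda c_u$ for all $u\in U$.

### 5.1 Packing Links

Let $\pi(\mathcal G,c)$ be the largest value of $\sum_Ly_L$, over numbers $y_L\ge0$ indexed by links and satisfying $\sum_{L\ni u}y_L\le c_u$ for all $u\in U$. Give each link its own $\lfloor\lambda y_L\rfloor$ coordinates, and let $W_u$ be spanned by the coordinates of the links containing $u$. This is a linear link, so $\pi\le C_{\rm lin}$, and (1) is proved.

**Corollary 5.3.** *Let $\Delta$ be the district of $\mathcal G$ containing $v$. Suppose that either*

*(a) every vertex of $\Delta\cap U$ is a parent of $v$; or*

*(b) every vertex of $\Delta\setminus\{v\}$ is a sibling of $v$.*

*Then $\pi=C=\kappa$, and this number is the value of a maximum flow.*

*Proof.* In case (a), consider the bidirected paths from $v$ to $\{w\}\cup\operatorname{ch}(w)$. In case (b) we have $w\notin\Delta$, and we consider the directed paths in $\Delta$ from $\operatorname{ch}(w)$ to $v$. In either case each of these paths is a link, and each link contains one of them. The max-flow min-cut theorem with vertex capacities gives $\pi=\kappa$. ∎

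Case (b) includes all graphs whose districts are complete.

## 6 Main Results

We now show that no formula like that of Corollary 5.3 holds in general. We first make a dense connection simulate an arbitrary communication network, and then choose the network.

### 6.1 Simulating a Network

A *network* $\mathcal N$ is a DAG with parentless *sources* $s_1,\dots,s_k$, childless *sinks* $t_1,\dots,t_k$, and further nodes called *relays*, each of which has a parent and a child. The nodes have positive weights, with $c_{s_i}=c_{t_i}=:c_i$. We put $R=\sum_ic_i$.

A *code* gives each node a finite alphabet $\mathcal Y_a$, with $\mathcal Y_{t_i}=\mathcal Y_{s_i}$, and gives each non-source a function of its parents' values. Whatever the values of the sources, each $t_i$ must reproduce the value of $s_i$.

A *solution* is an almost entropic function $g$ on the sources and relays such that

- $g(a)\le c_a$ for each of these nodes, and $g(s_1,\dots,s_k)=R$;
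- each relay is determined by its parents;
- each $s_i$ is determined by the parents of $t_i$.

**Definition 6.1.** The ADMG $\mathcal G(\mathcal N)$ has as vertices $v$, $w$, the nodes of $\mathcal N$, and a *repeater* $a'$ for each relay $a$. Its edges are

- $w\to s_i$, $s_i\leftrightarrow t_i$, and a bow from $t_i$ to $v$, for each $i$;
- $s_i\to b$, for each child $b$ of $s_i$ in $\mathcal N$;
- a bow from each relay $a$ to $a'$, and a bow from $a'$ to each child $b$ of $a$ in $\mathcal N$.

The nodes keep their weights, and $c_{a'}=\sum_b(c_a+c_b)$, summed over the children of $a$ in $\mathcal N$.

The sources form a cut, so $C\le\kappa\le R$ for this graph.

**Proposition 6.2.** *If $\mathcal N$ has a code with $\log|\mathcal Y_a|\le\lambda c_a$ for every node, then $\mathcal G(\mathcal N)$ has a covert model of scale $\lambda$ with $\mathsf H(X_w)=\sum_i\log|\mathcal Y_{s_i}|$.*

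*Proof.* Regard each alphabet as a cyclic group. Write $H_{ab}$ for the hidden variable on $a\leftrightarrow b$, and let it be uniform on the group in which it is used. Let $X_w=(K_1,\dots,K_k)$ be uniform on $\prod_i\mathcal Y_{s_i}$. Set $X_{s_i}=K_i+H_{s_it_i}$, and let $Y_a$ be the value of node $a$ when the code is run on these source values. Put

$$X_a=Y_a+H_{aa'},\qquad X_{a'}=(Y_a+H_{a'b})_b,\qquad X_{t_i}=Y_{t_i}-H_{s_it_i}+H_{t_iv}.$$

These are valid structural equations, since each vertex can subtract the hidden variables that it shares with its parents. We have $X_{t_i}=K_i+H_{t_iv}$, so $v$ can recover $X_w$.

Take a topological order beginning with $w$ and the sources. Each variable in $U$ is shifted by a uniform element of its state space, on which no earlier variable depends. Hence the model is covert. ∎

The converse is the central step. A covert model has no apparent reason to deliver $X_{s_i}$ to $t_i$, since only $v$ is required to decode anything. The cardinalities and the independences force it to do so.

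**Proposition 6.3.** *If $\mathcal G(\mathcal N)$ has $C=R$, then $\mathcal N$ has a solution. If $C_{\rm lin}=R$, then $\mathcal N$ has a solution that satisfies Ingleton's inequality on every four nodes.*

*Proof.* Take a covert model of scale $\lambda$ with $\mathsf H(X_w)=\lambda R-\delta$. Write $K=X_w$, $S_i=X_{s_i}$ and $T_i=X_{t_i}$, and let $M_i$ collect the observed variables at the parents of $t_i$ in $\mathcal N$. Put $N_i=(H_{s_it_i},E_{s_i})$, and let $Z$ consist of all the remaining hidden and noise variables except $E_w$. We write $S,T,N$ for the full vectors, and use the subscript $-i$ to omit a coordinate.

The variables $K,N_1,\dots,N_k,Z$ are independent. All entropies below are conditional on $Z$, which does not affect the law of $(K,N,S)$. Given $Z$:

- $S_i$ is a function of $(K,N_i)$, and $S$ is independent of $K$;
- each relay variable is a function of the variables at its parents in $\mathcal N$, so $M_i$ is a function of $S$;
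- $T_i$ is a function of $(M_i,N_i)$, and $K$ is a function of $T$.

In particular $K$ is a function of $(S,N)$, so $\mathsf H(S\mid N)\ge\mathsf H(K\mid N)=\lambda R-\delta$. As $\mathsf H(S)\le\lambda R$, we get

$$\mathsf H(S)\ge\lambda R-\delta,\qquad \mathsf I(S;N)\le\delta. \tag{4}$$

Similarly $\mathsf H(T\mid S)\ge\mathsf H(K\mid S)=\lambda R-\delta$, and hence $\mathsf H(T_{-i}\mid S)\ge\lambda(R-c_i)-\delta$. Now $T_{-i}$ is a function of $(S,N_{-i})$, and $N_i$ is independent of $N_{-i}$, so

$$\mathsf I(T_{-i};N_i\mid S)\le\mathsf I(N_{-i},S;N_i)=\mathsf I(S;N_i\mid N_{-i})\le\delta .$$

Therefore

$$\mathsf H(T_{-i}\mid S,N_i)\ \ge\ \lambda(R-c_i)-2\delta\ \ge\ \mathsf H(T_{-i})-2\delta. \tag{5}$$

From $(T_{-i},M_i,N_i)$ we can compute $T$, then $K$, and then $S_i$. So by (5),

$$\mathsf H(S_i\mid M_i,N_i)=\mathsf I(S_i;T_{-i}\mid M_i,N_i)\le\mathsf H(T_{-i})-\mathsf H(T_{-i}\mid S,N_i)\le2\delta .$$

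Also $\mathsf I(S_i;N_i\mid M_i)\le\mathsf I(S;N)\le\delta$, and so

$$\mathsf H(S_i\mid M_i)\le3\delta. \tag{6}$$

Consider the function $A\mapsto\mathsf H(X_A\mid Z)/\lambda$ on sets of sources and relays. It is almost entropic by (E1), and it is at most $\sum_{a\in A}c_a$. If $C=R$, we can choose models with $\delta/\lambda\to0$ along which these functions converge. By (4) and (6), the limit is a solution.

In a linear model, $\mathsf H(X_A\mid Z)$ is $\log|\mathbb F|$ times the dimension of a sum of subspaces of linear forms. The last claim follows from (E2). ∎

### 6.2 A Network for Each Polymatroid

Let $h$ be an integer-valued polymatroid on $[\ell]$ with $h(i)\ge1$ for all $i$, and put $\rho=h([\ell])+1$.

**Definition 6.4.** Below, $A$ ranges over the non-empty subsets of $[\ell]$, and $i\in A$. The index $\tau$ ranges over the *tests*, which are the sets of nodes

$$\{y_i:i\in A\}\cup\{\bar z_A\}\qquad\text{and}\qquad\{b_{Ai},\,e_{Ai},\,\bar z_{\{i\}}\}.$$

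The network $\mathcal N_h$ has the following sources and relays.

| Source | Weight | Parents of its sink |
|---|---|---|
| $m$ | $\rho$ | $b$, and every $f_\tau$ |
| $f_\tau$ | $\rho$ | $b$, the nodes of $\tau$, and every $f_\sigma$ with $\sigma\ne\tau$ |
| $e_{Ai}$ | $h(i)$ | $b_{Ai}$ and $z_A$ |

| Relay | Weight | Parents |
|---|---|---|
| $y_i$ | $h(i)$ | $m$ |
| $z_A$ | $h(A)$ | $m$ |
| $\bar z_A$ | $\rho-h(A)$ | $m$ |
| $b_{Ai}$ | $h(i)$ | $y_i$ and $e_{Ai}$ |
| $b$ | $\rho$ | $m$, and every $f_\tau$ |

All the weights are positive integers.

**Proposition 6.5.** *Every solution $g$ of $\mathcal N_h$ has $g(y_i:i\in A)=h(A)$ for all $A$.*

*Proof.* The first condition on a solution makes the sources independent, in the following sense. Any set of sources has value equal to its total weight, even conditionally on nodes that are determined by the other sources.

We use one observation twice. Let $e$ be a source, let $\beta$ be a node with $c_\beta=c_e$, and let $P$ and $Y$ be sets of nodes determined by the sources other than $e$. Then

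$$g(e\mid\beta,P)=0\ \text{ and }\ g(Y\mid\beta,e,P)=0\quad\Longrightarrow\quad g(Y\mid P)=0. \tag{7}$$

Indeed, $g(P)+c_e\ge g(P,\beta)=g(P,\beta,e,Y)\ge g(P,Y,e)=g(P,Y)+c_e$.

Apply (7) with $e=f_\tau$, $\beta=b$, $Y=\{m\}$ and $P=\tau\cup\{f_\sigma:\sigma\ne\tau\}$. Its hypotheses come from the sinks of $f_\tau$ and $m$. So $P$ determines $m$. The $f_\sigma$ are independent of $\tau\cup\{m\}$, and hence every test determines $m$.

The first kind of test now gives $g(y_i:i\in A)\ge\rho-c_{\bar z_A}=h(A)$. The second kind gives

$$\rho=g(m\mid e_{Ai})\le g(b_{Ai}\mid e_{Ai})+\rho-h(i).$$

Since $b_{Ai}$ is determined by $y_i$ and $e_{Ai}$, it follows that

$$g(y_i\mid b_{Ai},e_{Ai})=g(y_i\mid e_{Ai})-g(b_{Ai}\mid e_{Ai})\le h(i)-h(i)=0 .$$

We may therefore apply (7) with $e=e_{Ai}$, $\beta=b_{Ai}$, $Y=\{y_i\}$ and $P=\{z_A\}$. This shows that $z_A$ determines $y_i$ for each $i\in A$, so $g(y_i:i\in A)\le g(z_A)\le h(A)$. ∎

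**Theorem 6.6.** *The graph $\mathcal G(\mathcal N_h)$ has capacity $R$ if $h$ is almost entropic, and capacity strictly less than $R$ otherwise.*

*Proof.* We know that $C\le R$. If $C=R$, then Propositions 6.3 and 6.5 show that $h$ is a restriction of an almost entropic function, and so is almost entropic.

Conversely, let $h$ be almost entropic, and let $\eta>0$. Lemma A.2 provides an integer $\lambda$ and a finite set $\Omega$ of $\ell$-tuples. Its coordinate projections $\Omega_A$ satisfy $\big|\log|\Omega_A|-\lambda h(A)\big|\le\eta\lambda$, and each projection has fibres of equal size.

Let $m$ and the $f_\tau$ take values in $\Omega\times\{0,1\}^\lambda$, and let $e_{Ai}$ take values in $\Omega_{\{i\}}$. Let $y_i$ and $z_A$ be the projections of $m$ to $\Omega_{\{i\}}$ and $\Omega_A$. Let $\bar z_A$ give the position of $m$ among the values with the same $z_A$. Finally, treating the alphabets as cyclic groups, put

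$$b_{Ai}=y_i+e_{Ai},\qquad b=m+\sum_\tau f_\tau .$$

The value of $m$ can be recovered from any test, and that of $y_i$ from $z_A$. So every sink can recover its source, and we have a code.

Each $\log|\mathcal Y_a|$ is within $2\eta\lambda$ of $\lambda c_a$, and $c_a\ge1$. Proposition 6.2, at scale $(1+2\eta)\lambda$, gives $C\ge R(1-2\eta)/(1+2\eta)$. Now let $\eta\to0$. ∎

**Corollary 6.7.** *No algorithm decides, for an ADMG with positive integer weights, whether $C=\kappa$, or whether $C$ is at least a given integer.*

*Proof.* Take an integer-valued set function $h$. If it is not a polymatroid then it is not almost entropic. Otherwise, deleting the elements with $h(i)=0$ does not change whether it is almost entropic, and we may assume that some element remains. By Theorem 6.6, $h$ is then almost entropic if and only if $C\ge R$ in $\mathcal G(\mathcal N_h)$. Equivalently, $\kappa=R$ and $C=\kappa$. Since $\kappa$ is computable, either algorithm would contradict (E3). ∎

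In particular, no algorithm can produce, for each weighted graph, a finite rational linear programme whose value is the capacity.

**Corollary 6.8.** *Some graph $\mathcal G(\mathcal N_h)$ has $C_{\rm lin}<C=R$.*

*Proof.* For $\ell=4$, the cone in (E1) contains the fifteen linearly independent functions $A\mapsto 1\{A\cap B\ne\emptyset\}$, $B\ne\emptyset$. So its rational interior points are dense in it. By (E2), one of them violates Ingleton's inequality, and we take $h$ to be an integer multiple of that point with integer values. Then $C=R$ by Theorem 6.6, while $C_{\rm lin}<R$ by Propositions 6.3 and 6.5. ∎

**Remark 6.9.** The simulation is also exact for finite alphabets. Let the weights be integers, and let $q\ge2$ be an integer. Then $\mathcal N$ has a code with $|\mathcal Y_a|=q^{c_a}$ if and only if $\mathcal G(\mathcal N)$ has a covert model with $|\mathcal X_u|\le q^{c_u}$ and $\mathsf H(X_w)=R\log q$. One direction is Proposition 6.2. For the other, take $\delta=0$ in (4) and (6), and fix a value of $Z$ outside a null set.

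It is undecidable whether a network has a code for some $q$ (Li, 2023), and one may assume that each source has a single sink (Dougherty and Zeger, 2006). So it is also undecidable whether the cut bound is met exactly for some $q$. This conclusion does not use (E3).

## 7 Gaps Between the Bounds

Undecidability leaves open whether the other terms of (1) approximate $C$ well. We show that they need not.

Take the complete ternary tree of depth $d\ge1$, with root $w$. Its nodes will be vertices, but its edges will not be edges of the graph. Make every node other than $w$ a sibling of $v$, and make every leaf a parent of $v$. For each non-leaf node $x$, with successors $x_1,x_2,x_3$ in the tree, add three new vertices $s_1,s_2,s_3$. Indices are taken modulo 3. We obtain two graphs by joining these vertices in different ways:

- in $\mathcal A_d$, put $x\to s_i\to x_{i+1}$ and $s_i\leftrightarrow x_i$ for each $i$;
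- in $\mathcal B_d$, put $x\to s_1$, the path $s_1\leftrightarrow s_2\leftrightarrow s_3\leftrightarrow v$, and $s_i\to x_j$ for all $i\ne j$.

Each graph has $3^{d+1}-1$ vertices. Give the leaves weight 1, and the rest of $U$ weight $2^d$.

**Proposition 7.1.** *Both graphs have $\pi=(3/2)^d$ and $\kappa=2^d$. However, $\mathcal A_d$ has $C=(3/2)^d$, while $\mathcal B_d$ has $C_{\rm lin}=2^d$.*

*Proof.* A *binary subtree* contains the root, and exactly two successors of each of its non-leaf nodes. Let $L$ be a link, and let $x$ be either $w$ or a non-leaf node in $L$. In $\mathcal A_d$ some $s_i$ lies in $L$, and so do its only sibling $x_i$ and its only child $x_{i+1}$. In $\mathcal B_d$ all three $s_i$ lie in $L$, and each has a child there. In both graphs, then, $L$ contains two successors of $x$, and hence it contains the leaves of a binary subtree. Conversely, each binary subtree gives a link with exactly its leaves.

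Every link thus uses at least $2^d$ of the $3^d$ leaves, and spreading weight equally over the binary subtrees gives $\pi=(3/2)^d$. A set of leaves meets all binary subtrees if and only if it does so below at least two successors of the root. By induction the smallest such set has size $2^d$, so $\kappa=2^d$.

*The graph $\mathcal B_d$.* Assign the space $K_w=\mathbb F_2^{2^d}$ to the root. Having assigned $K_x$, identify it with $K'\oplus K'$, and give the three successors $K'\oplus0$, $0\oplus K'$ and the diagonal. Any two of these span $K_x$. Put $W_v=K_w$ and $W_w=0$. Put $W_x=K_x$ at the other nodes, and $W_{s_i}=K_x$ at the three vertices added for $x$. This is a linear link of rank $2^d$ with $\dim W_u\le c_u$.

*The graph $\mathcal A_d$.* Take a covert model of scale $\lambda$. Let $Z$ consist of the hidden variables at $v$, together with the noise variables of $v$ and of all tree nodes other than $w$. All entropies below are conditional on $Z$. Let $B_x$ be the vector of leaf variables at or below $x$, and put $J_x=\mathsf I(X_x;B_x)$. Then $J_x\le\lambda$ at each leaf, and $J_w=\mathsf H(X_w)$. So it is enough to prove that

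$$J_x\le\tfrac12(J_{x_1}+J_{x_2}+J_{x_3}). \tag{8}$$

Put $N_i=(H_{s_ix_i},E_{s_i})$. The variables $N_1,N_2,N_3$ and $(X_x,Z)$ are independent. By covertness, $X_{s_i}=f_{s_i}(X_x,N_i)$ is independent of $X_x$, so the law of $f_{s_i}(\xi,N_i)$ is the same for every $\xi$ in the support of $X_x$. It follows that $(X_{s_i},N_{i+1})$ is independent of $(X_x,Z)$. Hence $X_{x_{i+1}}$ is independent of $X_x$ given $Z$.

Given $Z$, each $B_{x_i}$ is produced from $X_{x_i}$ using its own independent randomness. Consequently

$$\mathsf I(X_x,N;B_x)=\mathsf H(B_x)-\sum_i\mathsf H(B_{x_i}\mid X_{x_i})\le\sum_iJ_{x_i}.$$

Also, $X_{x_i}$ is a function of $(X_x,N_{i-1},N_i)$, and $(X_{x_i},B_{x_i})$ is independent of $X_x$. Lemma A.1, applied conditionally, gives

$$2\,\mathsf I(N;B_x\mid X_x)\ge\sum_i\mathsf I(N_{i-1},N_i;B_x\mid X_x)\ge\sum_i\mathsf I(X_{x_i};B_{x_i}\mid X_x)=\sum_iJ_{x_i}.$$

Since $J_x=\mathsf I(X_x,N;B_x)-\mathsf I(N;B_x\mid X_x)$, we obtain (8). ∎

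Next we amplify Corollary 6.8 by substituting a graph into itself. Related recursions for network codes are due to Blasiak et al. (2011) and Lovett (2014).

Let $\mathcal G_1$ be the graph of Corollary 6.8. Say that it has $n_1$ vertices and $C_{\rm lin}=\theta R$, where $0<\theta<1$. Each relay or sink $a$ has just one child in $\mathcal G_1$, which we call $a^+$. To form $\mathcal G_{d+1}$, start from $\mathcal G_1$ and replace each directed edge $a\to a^+$ by a copy of $\mathcal G_d$. In this copy $a$ plays the part of $w$, $a^+$ plays the part of $v$, and the weights are multiplied by $c_a/R$. The edge $a\leftrightarrow a^+$ is kept.

**Proposition 7.2.** *The graph $\mathcal G_d$ has at most $n_1^d$ vertices, and it has $C\ge R$ and $C_{\rm lin}\le\theta^dR$.*

*Proof.* We use induction on $d$; the count of vertices is immediate. In every $\mathcal G_d$, the vertex $w$ has no parents or siblings, and $v$ has no children.

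A covert model for $\mathcal G_d$ is therefore a noiseless channel. Whichever value in the support of $X_w$ is supplied, $v$ reproduces it, and $X_U$ has one fixed product law. The copy attached to $a$ has capacity at least $c_a$. So for any $\eta>0$ and all large $\lambda$, it can carry $2^{\lambda c_a}$ values at scale $(1+\eta)\lambda$.

Take a covert model for $\mathcal G_1$ of scale $\lambda$, and send each $X_a$ to $a^+$ through its copy. Given the original hidden and noise variables, the variables inside the copies have a fixed product law. The new model is thus covert, and $\mathcal G_{d+1}$ has $C\ge R$.

Now take a linear link for $\mathcal G_{d+1}$ with $\dim W_u\le\lambda c_u$, and consider the copy attached to $a$. By (L2), $W_a$ and all the subspaces inside the copy lie in $W_{a^+}$. Apply a projection of $W_{a^+}$ onto $W_a$ to $W_{a^+}$ and to the subspaces inside the copy, and assign the zero space to $a$. The result is a linear link of rank $\dim W_a$ for the copy. Indeed, (L1) follows from (L2) at $a$, and (L2) is preserved by projection. So is (L3), because the bidirected edges at the inner vertices lead only to inner vertices or to $a^+$. By induction,

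$$\dim W_a\le\theta^d\lambda c_a \tag{9}$$

for every relay and sink $a$ of $\mathcal G_1$.

The only sibling of $s_i$ is $t_i$, so (L3) gives $W_{s_i}\subseteq W_{t_i}$, and (9) holds for sources. It holds for repeaters by (L2) and the definition of their weights.

Finally, the subspaces at the vertices of $\mathcal G_1$ form a linear link for $\mathcal G_1$. Conditions (L1) and (L2) hold because $W_a\subseteq W_{a^+}$. For (L3), extend a target vector by zero inside the copies, and take a preimage under $\partial$. The edges of each copy then contribute zero in total at $a^+$, so they can be dropped. By (9), the rank is at most $\theta^d\lambda\cdot\theta R$. ∎

**Theorem 7.3.** *There are weighted ADMGs with arbitrarily many vertices $n$ for which $C_{\rm lin}/\pi\ge(n/3)^{1/4}$, and others for which $\kappa/C\ge(n/3)^{1/4}$. For some absolute constant $\gamma>0$, there are others for which $C/C_{\rm lin}\ge n^\gamma$.*

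*Proof.* Use $\mathcal B_d$, $\mathcal A_d$ and $\mathcal G_d$ respectively. We have $4/3>3^{1/4}$, and we may take $\gamma=\log(1/\theta)/\log n_1$. ∎

## 8 Examples

**Example 8.1.** In $\mathcal A_1$, let each of the three leaves have four states, and let $X_w=(K_1,K_2,K_3)$ consist of fair bits. Put a fair bit $H_i$ on $s_i\leftrightarrow x_i$, and a pair of fair bits $H_i'$ on $x_i\leftrightarrow v$. Set

$$X_{s_i}=K_i\oplus H_i,\qquad X_{x_i}=(H_i,X_{s_{i-1}})\oplus H_i' .$$

Then $v$ can recover every $H_i$ and $X_{s_i}$, and hence $X_w$. The minimum cut would allow four bits. Proposition 7.1 shows that three is the most that any model can achieve.

**Example 8.2.** In $\mathcal B_1$, let the leaves be binary. Let $X_w$ and the hidden variables $H_1,H_2,H_3$ along $s_1\leftrightarrow s_2\leftrightarrow s_3\leftrightarrow v$ be uniform on $\mathbb F_2^2$, and set

$$X_{s_1}=X_w+H_1,\qquad X_{s_2}=H_1+H_2,\qquad X_{s_3}=H_2+H_3 .$$

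Let $z_1,z_2,z_3$ be the non-zero vectors of $\mathbb F_2^2$, and expand $X_{s_i}=\sum_{j\ne i}\alpha_{ij}z_j$. Put $X_{x_j}=\sum_{i\ne j}\alpha_{ij}+H'_j$, where $H'_j$ is a fair bit shared with $v$. Then

$$H_3+\sum_j(X_{x_j}+H_j')z_j=H_3+\sum_iX_{s_i}=X_w .$$

The pair shares two bits, although any two links have a binary vertex in common.

## 9 Discussion

Dense connection settles whether two variables can be covertly dependent. The amount of such dependence has a much richer structure: it encodes every unconditional linear information inequality, through Theorem 6.6, and it cannot be determined exactly by any algorithm. The graphs $\mathcal A_d$ and $\mathcal B_d$ show that even knowing which sets of bottleneck variables support a dense connection leaves the capacity uncertain by a power of $n$.

For model search with discrete variables, Theorem 4.1 identifies something that is lost by joining densely connected pairs. A violation of (2) rejects the original graph, even if the distribution lies in its nested Markov model. Corollary 5.3 gives cases in which the resulting limit on covert dependence cannot be improved.

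Three questions remain open.

- Corollary 6.7 concerns exact comparisons. We do not know whether $C$ can be computed to any prescribed accuracy.
- Our reduction uses unequal weights. We have not settled the case in which all the other variables have the same cardinality.
- We have not found the largest possible exponents in Theorem 7.3.

### 9.1 Extension to Multiple Variables

Cardinalities also matter when three variables are to be equal. Evans (2021, Section 9.1) considers the graph with $a\to b$ and bows from $b$ to each of $c$ and $d$, and reports that $X_a=X_c=X_d$ cannot hold independently of $X_b$. That statement needs a restriction on the state space of $X_b$. If it has four states, we can take $X_b=(X_a\oplus H_{bc},\,X_a\oplus H_{bd})$, and both children recover $X_a$. This is the repeater of Definition 6.1. A theory of capacity for larger sets would therefore begin with a graph on four vertices, and would contain all the difficulties found here for pairs.

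## References

Ando, Y., Chen, E., Kato, G., Tsurumaru, T., Zhang, D. and Zvada, D. (2026). Key relay and secure network coding: one-shot equivalence and separation on undirected networks. arXiv:2611.16776.

Blasiak, A., Kleinberg, R. and Lubetzky, E. (2011). Lexicographic products and the power of non-linear network coding. *FOCS*.

Chan, T. and Grant, A. (2008). Dualities between entropy functions and network codes. *IEEE Trans. Inf. Theory* 54.

Chan, T. and Yeung, R. W. (2002). On a relation between information inequalities and group theory. *IEEE Trans. Inf. Theory* 48.

Dougherty, R. and Zeger, K. (2006). Nonreversibility and equivalent constructions of multiple-unicast networks. *IEEE Trans. Inf. Theory* 52.

Evans, R. J. (2012). Graphical methods for inequality constraints in marginalized DAGs. arXiv:1209.2978.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46.

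Evans, R. J. (2021). Dependency in DAG models with hidden variables. *UAI*. arXiv:2106.07523.

Finkelstein, N., Zjawin, B., Wolfe, E., Shpitser, I. and Spekkens, R. W. (2021). Entropic inequality constraints from e-separation relations in directed acyclic graphs with hidden variables. *UAI*.

Hammer, D., Romashchenko, A., Shen, A. and Vereshchagin, N. (2000). Inequalities for Shannon entropy and Kolmogorov complexity. *J. Comput. System Sci.* 60.

Huang, W., Ho, T., Langberg, M. and Kliewer, J. (2018). Single-unicast secure network coding and network error correction are as hard as multiple-unicast network coding. *IEEE Trans. Inf. Theory* 64.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory* 69.

Lovett, S. (2014). Linear codes cannot approximate the network capacity within any constant factor. *Electronic Colloquium on Computational Complexity*.

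Nitinawarat, S. and Narayan, P. (2010). Perfect omniscience, perfect secrecy, and Steiner tree packing. *IEEE Trans. Inf. Theory* 56.

Richardson, T. S., Evans, R. J., Robins, J. M. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.* 51.

Sachs, M. C., Gabriel, E. E., Evans, R. J. and Sjölander, A. (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.

Shpitser, I., Evans, R. J. and Richardson, T. S. (2018). Acyclic linear SEMs obey the nested Markov property. *UAI*.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.

Yashfe, G. (2025). On the recognition problem for limits of entropy polymatroids. arXiv preprint.

Zhang, Z. and Yeung, R. W. (1997). A non-Shannon-type conditional inequality of information quantities. *IEEE Trans. Inf. Theory* 43.

## A Probabilistic Results

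Both lemmas are standard. The first is a form of Han's inequality, and the second is the construction of Chan and Yeung (2002).

**Lemma A.1.** *If $N_1,N_2,N_3$ are independent and $B$ is finite-valued, then*

$$\sum_{i<j}\mathsf I(N_i,N_j;B)\le2\,\mathsf I(N_1,N_2,N_3;B).$$

*Proof.* For $i\notin A$, independence gives $\mathsf I(N_i;B\mid N_A)=\mathsf I(N_i;B,N_A)$, which increases with $A$. Put $\alpha_i=\mathsf I(N_i;B\mid N_1,\dots,N_{i-1})$. By the chain rule, $\mathsf I(N_i,N_j;B)\le\alpha_i+\alpha_j$ and $\mathsf I(N_1,N_2,N_3;B)=\alpha_1+\alpha_2+\alpha_3$. Sum over the three pairs. ∎

**Lemma A.2.** *Let $h$ be almost entropic on $[\ell]$, and let $\eta>0$. There are a positive integer $\lambda$ and a finite set $\Omega$ of $\ell$-tuples such that each coordinate projection $\Omega\to\Omega_A$ has fibres of equal size, and $\big|\log|\Omega_A|-\lambda h(A)\big|\le\eta\lambda$.*

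*Proof.* Choose variables $Y_1,\dots,Y_\ell$, with rational joint probabilities, whose entropy function is within $\eta/2$ of $h$. Let $\lambda$ be a multiple of the denominators. Let $\Omega$ be the set of $\ell\times\lambda$ arrays whose columns have empirical distribution equal to the law of $Y$, each array being regarded as a tuple of rows.

Permutations of the columns act transitively on $\Omega$, and hence on each $\Omega_A$, so the fibres have equal size. The number $|\Omega_A|$ is a multinomial coefficient, and Stirling's formula gives $\lambda^{-1}\log|\Omega_A|\to\mathsf H(Y_A)$. Any sufficiently large $\lambda$ will therefore do. ∎
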